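# OPTIMAL USE OF THE TRANSFORMATION IN MONOTONE LIPSCHITZ GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*We study one or two generalized variational inequalities in a Hilbert space. The operators are Lipschitz and $\psi$-monotone, and the transformation $\psi$ is $\delta$-strongly monotone, $K$-Lipschitz, and maps the constraint set onto itself. Up to factors depending only on $\delta/K<1$, we determine the best dimension-free residual attainable with $N$ operator calls and $m\le N$ calls to $\psi$. If $\psi$ preserves normal cones, its order is $N^{-\alpha}(m+1)^{\alpha-1}$ for one inequality, where $\alpha=\frac2\pi\arcsin(\delta/K)$, and the square root of this for a common solution of two. Without that condition the orders are $m^{-1}$ and $m^{-1/2}$. The algorithms need neither inverse strong monotonicity nor $\psi^{-1}$. The lower bounds allow $\psi^{-1}$ and randomization.*

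**Keywords:** generalized variational inequality, oracle complexity, inverse-free algorithm, strong convergence.

**MSC2020:** 47J20, 65K15, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The generalized variational inequality, which goes back to Noor [16], asks for $x\in C$ with

$$\langle Ax,\psi(y)-\psi(x)\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Write $GVI(A,\psi,C)$ for its solution set. Yao, Postolache and Yao [21] gave a strongly convergent method for finding

$$x\in\Omega:=GVI(A,\psi,C)\cap GVI(B,\psi,C).\tag{2}$$

They assumed that $A$ and $B$ are inverse strongly $\psi$-monotone and asked how this can be weakened. Their iteration prescribes the $\psi$-images of its iterates, so each step requires two inversions of $\psi$.

If inversions are free, the substitution $w=\psi(x)$ gives classical variational inequalities. Extragradient methods then handle monotone Lipschitz operators [10], also for common solutions [5], and the optimal residual for one monotone equation has order $1/N$ [8, 22]. What is particular to (1) is therefore the cost of $\psi$. We ask how often it must be used, and whether inverse strong monotonicity reduces this cost.

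We work under the following assumptions.

**(A1)** $\psi:H\to H$ is $\delta$-strongly monotone and $K$-Lipschitz, $0<\delta<K$, and $\psi(C)=C$.

**(A2)** $A,B:H\to H$ are $L$-Lipschitz and $\psi$-monotone. The problem considered, (1) or (2), has a solution within distance $R$ of the initial point $x_0$.

Unlike [21], we require Lipschitz continuity on all of $H$. Some results also use a condition on the normal cone $N_C$.

**(A3)** $N_C(\psi(x))=N_C(x)$ for all $x\in C$.

Given (A1), this holds if $C$ is $H$ or an affine subspace, or a polyhedron each of whose faces $\psi$ maps onto itself. It turns (1) into the inclusion $0\in Ax+N_C(x)$, which need not be monotone.

An *operator call* evaluates $A$ or $B$. A *transformation call* evaluates $\psi$ or $\psi^{-1}$. The projection $P_C$ is free, and $\delta,K,L$ are known. Accuracy is measured by

$$r_A(x)=t^{-1}\|\psi(x)-P_C(\psi(x)-tAx)\|,\qquad t=\delta/(6L),$$

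which equals $\|Ax\|$ when $C=H$. For $N$ operator calls and $m\le N$ transformation calls, put

$$s=\frac\delta K,\qquad\alpha=\frac2\pi\arcsin s,\qquad\Theta=N^\alpha(m+1)^{1-\alpha}.$$

Theorems 3.1–3.3 give the following optimal worst-case residuals, in unrestricted dimension and up to factors depending only on $s$.

| Assumptions | $r_A$ for (1) | $\max\{r_A,r_B\}$ for (2) |
|---|---|---|
| (A1)–(A3), $N\ge13$ | $LR/\Theta$ | $LR/\sqrt\Theta$ |
| (A1)–(A2), $m\ge52$ | $LR/m$ | $LR/\sqrt m$ |

In the first row, the two kinds of calls can be exchanged at an exact rate, down to $m=0$, and inverse strong monotonicity does not improve the order. In the second row no exchange is possible. In both rows, an inversion of $\psi$ is worth no more than a constant number of evaluations.

Several recent lines of work are related. Methods for monotone pairs use warped resolvents [12]. The residual methods of Smith and Jalilzadeh [18] assume monotonicity or restricted cocoercivity of the residual map itself. Methods for hidden monotone games use derivatives of the transformation [17]. Sliding methods count two oracles separately for a sum of operators [11]. We know of no earlier trade-off of the above form.

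Results under the weak Minty condition [1] do not cover our class. Indeed, let $\sigma=s+i\sqrt{1-s^2}$, $\psi(x)=\sigma x$ and $Ax=i\varepsilon\sigma x$ on $\mathbb C\cong\mathbb R^2$. Then $A$ is $\psi$-monotone, while $\langle Ax,x\rangle=-\varepsilon^{-1}\sqrt{1-s^2}\,\|Ax\|^2$ for arbitrarily small $\varepsilon>0$.

Our upper bounds use the coercivity of fractional derivatives [9], multipliers in the spirit of Zames and Falb [23], reflected steps [13], relative-error proximal steps [19], Tseng's correction [20] and recursive regularization [2, 6]. The influence of a spectral corner on polynomial iterations is classical [15]. Our passage from Krylov spaces to arbitrary methods follows ideas of [7, 14].

## 2. Notation and Lemmas

**Definition 2.1.** *An operator $A$ is $\psi$-monotone if*

$$\langle Ax-Ay,\psi(x)-\psi(y)\rangle\ge0,\quad\forall x,y.$$

*It is $\lambda$-inverse strongly $\psi$-monotone if the left side is at least $\lambda\|Ax-Ay\|^2$.*

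Standard facts on monotone operators can be found in [3]. Put $\varphi=\psi/K$ and $\eta=\sqrt{1-s^2}=\cos(\alpha\pi/2)$. Then $\varphi$ is a nonexpansive, $s$-strongly monotone bijection, $I-s\varphi$ is $\eta$-Lipschitz, and $1-\eta\ge s^2/2$.

Write $(1-\zeta)^\alpha=1-\sum_{i\ge1}\pi_i\zeta^i$. For sequences vanishing at large negative indices, define

$$(\nabla y)_k=y_k-y_{k-1},\qquad(\nabla^\alpha y)_k=y_k-\sum_{i\ge1}\pi_iy_{k-i}.$$

**Lemma 2.1.** *Let $(u_k)_{k\in\mathbb Z}$ equal $p\in H$ for all but finitely many $k$. Set $y_k=u_k-p$ and $w_k=\varphi(u_k)-\varphi(p)$. Then*

$$\sum_k\langle(\nabla^\alpha y)_k,w_k\rangle\ge\frac\alpha8\|\nabla y\|_{\ell_2}\|\nabla w\|_{\ell_2}.$$

*Proof.* In the complexification of $H$, let $\hat y(\theta)=\sum_ky_ke^{ik\theta}$ and define $\hat w$ likewise. For $0<\theta<2\pi$ put

$$Z=\langle\hat y,\hat w\rangle,\quad E=\tfrac12(\|\hat y\|^2+\|\hat w\|^2),\quad d=2\sin\tfrac\theta2,\quad\vartheta=\tfrac\alpha2(\theta-\pi).$$

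By Parseval's identity, the sum equals $\frac1{2\pi}\int d^\alpha\operatorname{Re}(e^{i\vartheta}Z)$.

For all $j,k$,

$$\langle y_{k+j}-y_k,w_{k+j}-w_k\rangle\ge\tfrac s2\big(\|y_{k+j}-y_k\|^2+\|w_{k+j}-w_k\|^2\big).$$

Summing over $k$ gives $\int(1-\cos j\theta)(\operatorname{Re}Z-sE)\ge0$. The binomial series expresses $d^\alpha=(2-2\cos\theta)^{\alpha/2}$ as a uniformly convergent nonnegative combination of the functions $1-\cos^l\theta$. Each of these is a nonnegative combination of the functions $1-\cos j\theta$. Hence

$$\int d^\alpha(\operatorname{Re}Z-sE)\ge0.\tag{3}$$

Since $|\eta e^{i\vartheta}-1|^2=s^2-2\eta(\cos\vartheta-\eta)$, we have $|\eta e^{i\vartheta}-1|\le s-\eta(\cos\vartheta-\eta)/s$. Together with $|Z|\le E$, this yields

$$\eta\operatorname{Re}(e^{i\vartheta}Z)\ge\operatorname{Re}Z-sE+\frac\eta s(\cos\vartheta-\eta)E.\tag{4}$$

For $\theta\le\pi$, concavity of the sine gives

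$$\cos\vartheta-\eta=2\sin\frac{\alpha\theta}4\,\sin\frac{\alpha(2\pi-\theta)}4\ge\frac{\alpha sd}4.$$

By symmetry the final bound also holds for $\theta\ge\pi$. By (3), (4) and $d^\alpha\ge d/2$, the sum is at least

$$\frac\alpha{16\pi}\int d^2E=\frac\alpha{16}\big(\|\nabla y\|_{\ell_2}^2+\|\nabla w\|_{\ell_2}^2\big).\qquad\square$$

**Lemma 2.2.** *Assume (A1) and (A3). Let $G$ be Lipschitz and $\psi$-monotone, and let $G'x=Gx+\mu(x-z)$ with $\mu>0$. Then $G'+N_C$ has a unique zero $p'$, and*

$$\langle g,\varphi(x)-\varphi(p')\rangle\ge s\mu\|x-p'\|^2,\quad\forall x\in C,\ g\in G'x+N_C(x).\tag{5}$$

*If $p$ is a zero of $G+N_C$, then*

$$s\|p'-p\|^2\le\langle z-p,\varphi(p')-\varphi(p)\rangle,\qquad\|p'-z\|\le\frac2s\|p-z\|.\tag{6}$$

*Proof.* The operator $G'\circ\psi^{-1}$ is Lipschitz and strongly monotone, so its variational inequality on $C$ has a unique solution. Its preimage under $\psi$ is $p'$. By (A3), $G+N_C$ is $\psi$-monotone. This gives (5), and also $\langle z-p',\varphi(p')-\varphi(p)\rangle\ge0$. The first part of (6) follows. It implies $\|p'-p\|\le\|z-p\|/s$, and hence the second part. $\square$

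For the next lemma we also allow $s=1$. Put $\sigma=s+i\eta$ and

$$\mathcal D=\{\lambda\in\mathbb C:\operatorname{Re}(\sigma\bar\lambda)\ge|\lambda|^2\}=\{\lambda:|2\lambda-\sigma|\le1\}.$$

**Lemma 2.3.** *Let $n\ge1$, and let $Q$ be a real polynomial of degree at most $n$ with $\operatorname{Re}(\sigma Q(\lambda))\ge|\lambda Q(\lambda)|^2-1$ on $\mathcal D$. Then $|Q(0)|\le131\,n^\alpha/s^2$.*

*Proof.* At the center of $\mathcal D$ the hypothesis gives $|Q(\sigma/2)|<5$. The function $1+\sigma Q$ has nonnegative real part on $\mathcal D$. With $\varrho=|2\lambda-\sigma|<1$, the Borel–Carathéodory inequality gives

$$|Q(\lambda)|\le5+\frac{12\varrho}{1-\varrho}\le\frac{12}{1-\varrho}.$$

Let $r=2/(1+(2n+1)^\alpha)$ and $\tilde Q(\lambda)=Q((1-r)\lambda+rs/2)$. Since $\varrho=\eta$ at $s/2$, convexity shows that $|\tilde Q|\le24/(rs^2)$ on $\mathcal D$. The same bound holds on the complex conjugate of $\mathcal D$.

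Consider

$$\lambda(\zeta)=s\Big/\Big(1-\Big(\frac{1+\zeta}{1-\zeta}\Big)^\alpha\Big).$$

Its only pole in the unit disc is a simple one at $0$. It extends continuously to the unit circle, with $\lambda(1)=0$. On the open upper half of the circle, the power has argument $\alpha\pi/2$, so $\operatorname{Re}(\sigma/\lambda)=1$ and $\lambda\in\partial\mathcal D$. The lower half gives conjugate values.

Apply the maximum principle to $\zeta^n\tilde Q(\lambda(\zeta))$ at $\zeta=n/(n+1)$, where $\tilde Q(\lambda(\zeta))=Q(0)$. We obtain $|Q(0)|\le24e/(rs^2)\le48e\,n^\alpha/s^2$. $\square$

## 3. Main results

Our basic routine consists of $J$ blocks of $n$ steps. The transformation is used only between blocks.

**Algorithm 3.1.** *Given a $\Lambda$-Lipschitz map $G:H\to H$, a nonempty closed convex set $D$, a point $z_1$ and integers $n,J\ge1$, set*

$$\rho=n^{-\alpha},\qquad h=\frac\alpha{8\Lambda},\qquad\tau=\frac{s^7h}{56\rho}.$$

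*In block $j=1,\dots,J$, put $u_{-1}=u_0=z_j$ and compute, for $k=1,\dots,n$,*

$$\begin{cases}\bar u_k=z_j+\dfrac1{1+\rho}\Big[\displaystyle\sum_{i=1}^{k-1}\pi_i(u_{k-i}-z_j)-h(2Gu_{k-1}-Gu_{k-2})\Big],\\[2mm]u_k=P_D\bar u_k,\qquad g_k=Gu_k+\dfrac{1+\rho}h(\bar u_k-u_k).\end{cases}\tag{7}$$

*Let $\bar g_j$ be the mean of these $g_k$. If $j<J$, set*

$$\omega_{j+1}=\omega_j-\tau\bar g_j,\qquad z_{j+1}=z_j-s(\varphi(z_j)-\omega_{j+1}),\tag{8}$$

*where $\omega_1=\varphi(z_1)$. Return all $nJ$ pairs $(u_k,g_k)$.*

The routine evaluates $G$ at most $(n+1)J$ times and $\psi$ at most $J-1$ times. Every returned pair $(u,g)$ satisfies $g\in Gu+N_D(u)$.

**Lemma 3.1.** *Let $\Gamma=224/(\alpha s^7)$. For every $p\in H$, the returned pairs satisfy*

$$\frac1{nJ}\sum_{(u,g)}\langle g,\varphi(u)-\varphi(p)\rangle\le\frac{\Gamma\Lambda}{n^\alpha J}\|z_1-p\|^2.\tag{9}$$

*Proof.* First consider block $j$. Put $\chi_k=\min\{1,\max\{0,k+n+1\}/n\}$. Extend the block by $u_k=p+\chi_k(z_j-p)$ for $k\le0$ and $u_k=p$ for $k>n$. Define $y,w$ as in Lemma 2.1, and write $G_k=Gu_k$. For $k\le n$, (7) gives

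$$(\nabla^\alpha y)_k=(\nabla^\alpha\chi)_k\,y_0-\mathbf 1_{k\ge1}\big[\rho(y_k-y_0)+hg_k-h(\nabla^2G)_k\big].\tag{10}$$

The sequence $\nabla\chi$ has $n$ nonzero entries, all equal to $1/n$. Convolving it with the coefficients of $(1-\zeta)^{\alpha-1}$ gives $\nabla^\alpha\chi$. These coefficients are positive and decreasing, and the first $n$ of them sum to $n\prod_{i=2}^n(1-\alpha/i)\le2n\rho$. Thus $0\le\nabla^\alpha\chi\le2\rho$.

Since $(\nabla G)_0=0$ and $w_{n+1}=0$, summation by parts gives

$$h\sum_{k=1}^n\langle(\nabla^2G)_k,w_k\rangle=-h\sum_{k=1}^n\langle(\nabla G)_k,(\nabla w)_{k+1}\rangle\le\frac\alpha8\|\nabla y\|_{\ell_2}\|\nabla w\|_{\ell_2}.$$

Pair (10) with $w_k$, sum over $-n\le k\le n$, and apply Lemma 2.1. Using $\|w_k\|\le\|y_k\|$, we get

$$h\sum_{k=1}^n\langle g_k,w_k\rangle\le2\rho(n+1)\|y_0\|^2+\rho\sum_{k=1}^n\big(3\|y_0\|\|y_k\|-s\|y_k\|^2\big)\le\frac{7\rho n}s\|y_0\|^2.$$

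Therefore

$$\frac1n\sum_{k=1}^n\langle g_k,\varphi(u_k)-\varphi(p)\rangle\le\frac{s^6}{8\tau}\|z_j-p\|^2,\quad\forall p\in H.\tag{11}$$

Now we join the blocks. For the analysis, define $\omega_{J+1}$ by (8) as well. Put $d_j=\|z_j-\varphi^{-1}(\omega_{j+1})\|$ and $d_0=0$. Since $I-s\varphi$ is $\eta$-Lipschitz, $\|z_j-\varphi^{-1}(\omega_j)\|\le\eta d_{j-1}$. Hence $d_j\le\eta d_{j-1}+\tau\|\bar g_j\|/s$, and

$$\sum_jd_j^2\le\frac{4\tau^2}{s^6}\sum_j\|\bar g_j\|^2.\tag{12}$$

Use (11) with $\varphi^{-1}(\omega_{j+1})$ in place of $p$, and add the identity

$$\langle\bar g_j,\omega_{j+1}-\varphi(p)\rangle=\frac{\|\omega_j-\varphi(p)\|^2-\|\omega_{j+1}-\varphi(p)\|^2}{2\tau}-\frac\tau2\|\bar g_j\|^2.$$

On summing over $j$, the negative terms absorb the terms $d_j^2$ by (12). The total is at most $\|z_1-p\|^2/(2\tau)$, which is (9). $\square$

Fix integers $a,b\ge0$. For $0\le l\le a+b$, running Algorithm 3.1 *at level $l$* means taking

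$$n=\lceil2^{\min\{l,b\}/\alpha}\rceil,\qquad J=2^{\max\{l-b,0\}}.$$

Then $n^\alpha J\ge2^l$. Summing geometric series over all levels gives

$$\sum_lnJ\le6\cdot2^{a+b/\alpha},\qquad\sum_l(J-1)\le2^{a+1}-2.\tag{13}$$

**Algorithm 3.2** (for problem (1)). *Put*

$$l_0=\lceil\log_2(128\Gamma/s^3)\rceil,\qquad q=\max\{a+b-l_0,-1\},\qquad\varepsilon=2^{-q}L.$$

*Let $G_{-1}=A$, $v_{-1}=x_0$, $\mu_0=\varepsilon$, and $\mu_i=2^{i-1}\varepsilon$ for $i\ge1$. For $i=0,\dots,q$, define*

$$G_ix=G_{i-1}x+\mu_i(x-v_{i-1}),$$

*and run Algorithm 3.1 at level $a+b-i$ with $G=G_i$, $\Lambda=2L$, $D=C$, $z_1=v_{i-1}$. Let $v_i$ be the mean of the returned points. Output $\hat x=P_C(v_q-G_qv_q/(2L))$.*

**Algorithm 3.3** (for problem (2)). *Put $\gamma=s/(2L)$ and*

$$T_Ax=P_C(x-\gamma Ax),\qquad\hat Ax=\gamma^{-1}(x-T_Ax)+AT_Ax-Ax.$$

*Define $T_B,\hat B$ likewise. Run Algorithm 3.1 at level $a+b$ with $G=\hat A+\hat B$, $\Lambda=8/\gamma$, $D=H$, $z_1=x_0$. Output a returned point $\hat x$ that minimizes $\|x-T_Ax\|^2+\|x-T_Bx\|^2$.*

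**Theorem 3.1.** *Assume (A1)–(A3), and let $N\ge13$ and $0\le m\le N$. One can choose $a,b$ so that each algorithm uses at most $N$ operator calls, at most $m$ evaluations of $\psi$ and no inversion, and so that the following hold with an absolute constant $c$.*

(i) *Algorithm 3.2 gives $r_A(\hat x)\le cs^{-12}LR/\Theta$ and $\|\hat x-x_0\|\le3R/s$.*

(ii) *Algorithm 3.3 gives $\max\{r_A(\hat x),r_B(\hat x)\}\le cs^{-6}LR/\sqrt\Theta$.*

*Proof.* By (13), Algorithm 3.2 makes at most $13\cdot2^{a+b/\alpha}$ operator calls. Algorithm 3.3 makes at most $4(n+1)J\le12\cdot2^{a+b/\alpha}$. Both evaluate $\psi$ at most $2^{a+1}-2$ times.

Take the largest $a$ with $2^{a+1}-2\le m$ and $13\cdot2^a\le N$. Then $2^a\ge(m+1)/26$. Next take the largest $b$ with $13\cdot2^{a+b/\alpha}\le N$. The budgets are respected, and

$$2^{a+b}\ge\tfrac12(N/13)^\alpha2^{a(1-\alpha)}\ge\Theta/52.\tag{14}$$

Also, $\alpha\ge2s/\pi$ gives $\Gamma\le352s^{-8}$. Let $x^*$ be a solution with $\|x^*-x_0\|\le R$.

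(i) Let $p_{-1}=x^*$, let $p_i$ be the zero of $G_i+N_C$ for $i\ge0$, and put $e_i=\|v_i-p_i\|$. By (6), $\|p_i-v_{i-1}\|\le2e_{i-1}/s$. Since $G_ix=Ax+2^i\varepsilon(x-z)$ for some $z$, inequalities (5) and (9) and convexity give

$$e_i^2\le\frac{2\Gamma L}{s\,2^i\varepsilon\,2^{a+b-i}}\|p_i-v_{i-1}\|^2\le\frac{s^2}{64}\|p_i-v_{i-1}\|^2\le\frac{e_{i-1}^2}{16}.$$

Hence $e_i\le4^{-i-1}R$ and $\|v_i-v_{i-1}\|\le\frac9{4s}4^{-i}R$.

The final projected step is $2$-Lipschitz and fixes $p_q$, so $\|\hat x-v_q\|\le3e_q$. It follows that

$$\|\hat x-v_{i-1}\|\le\frac3s4^{-i}R,\qquad0\le i\le q+1.$$

The vector $2L(v_q-\hat x)+G_q\hat x-G_qv_q$ lies in $G_q\hat x+N_C(\hat x)$ and has norm at most $12Le_q\le6\varepsilon R$. Subtracting $\sum_i\mu_i(\hat x-v_{i-1})$, we obtain

$$\operatorname{dist}(0,A\hat x+N_C(\hat x))\le\frac{11\varepsilon R}s\le c_0LR\,2^{-a-b},\qquad c_0=\frac{11\cdot2^{l_0}}s.\tag{15}$$

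By (A3) and nonexpansiveness of $P_C$, the left side is at least $r_A(\hat x)$. Now use (14).

(ii) We have $\gamma\hat A=(I-\gamma A)-(I-\gamma A)T_A$ and $\gamma L\le1/2$, so $\hat A$ is $4/\gamma$-Lipschitz. Let $y=T_Ax$. Then $\hat Ax\in Ay+N_C(y)$, so $\langle\hat Ax,\varphi(y)-\varphi(x^*)\rangle\ge0$. Consequently,

$$\langle\hat Ax,\varphi(x)-\varphi(x^*)\rangle\ge\langle\hat Ax,\varphi(x)-\varphi(y)\rangle\ge(s/\gamma-L)\|x-y\|^2=L\|x-y\|^2.$$

The same holds for $B$. By (9),

$$\|\hat x-T_A\hat x\|^2+\|\hat x-T_B\hat x\|^2\le16\,\Gamma s^{-1}R^2\,2^{-a-b}.$$

The function $r_A$ is $12L/s$-Lipschitz, and $r_A(y)\le\|\hat Ax\|\le3Ls^{-1}\|x-y\|$. Thus $r_A(x)\le15Ls^{-1}\|x-T_Ax\|$, and likewise for $B$. The claim follows from (14). $\square$

We now show that these orders are optimal for every pair of budgets.

**Theorem 3.2.** *Let $0<\delta\le K$, $L,R>0$, $N\ge1$ and $0\le m\le N$. For each of problems (1) and (2), there is a random finite-dimensional instance with $C=H$ and $x_0=0$ having the following properties. The map $\psi$ is linear, $\delta$-strongly monotone and $K$-Lipschitz. The operators are affine and $(K/L)$-inverse strongly $\psi$-monotone, and (A2) holds. With probability at least $9/10$, the output of any randomized method with $N$ operator calls and $m$ transformation calls satisfies, respectively,*

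$$\|A\hat x\|\ge\frac{cs^2LR}\Theta,\qquad\max\{\|A\hat x\|,\|B\hat x\|\}\ge\frac{csLR}{\sqrt\Theta},$$

*where $c>0$ is an absolute constant.*

*Proof.* By scaling, take $K=L=1$. Set $n=\lceil N/(m+1)\rceil$ and $J=2m+2$. We build a cycle of $J$ blocks, each of which takes either $n$ operator calls or one transformation call to cross.

*Step 1: one block.* Put $\varrho_0=s^2/(131n^\alpha)$. On real polynomials of degree at most $n$, consider the zero functional and the functionals

$$Q\mapsto\frac{\operatorname{Re}[(\sigma-\bar\xi\lambda)Q(\lambda)]}{1+|\xi|^2/4},\qquad\lambda\in\mathcal D,\ \xi\in\mathbb C.$$

They form a compact set, and its convex hull contains $Q\mapsto-\varrho_0Q(0)$. Otherwise, separation would give a $Q$ on which all these functionals are at least $-1$, while $\varrho_0Q(0)>1$. The choice $\xi=2\lambda Q(\lambda)$ would then contradict Lemma 2.3.

Hence there are $\varrho_i>0$, $\lambda_i\in\mathcal D$ and $\xi_i\in\mathbb C$, $1\le i\le q$, with $\sum_{i\ge1}\varrho_i(1+|\xi_i|^2/4)\le1$ and

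$$\varrho_0Q(0)+\sum_{i=1}^q\varrho_i\operatorname{Re}[(\sigma-\bar\xi_i\lambda_i)Q(\lambda_i)]=0,\qquad\deg Q\le n.\tag{16}$$

On the real space $H_0=\mathbb R\oplus\mathbb C^q$ define

$$A_0=\operatorname{diag}(0,\lambda_1,\dots,\lambda_q),\qquad\psi_0=\operatorname{diag}(1,\sigma,\dots,\sigma),$$

$$e=(\sqrt{\varrho_i})_{i=0}^q,\qquad f=(0,(\sqrt{\varrho_i}\,\xi_i)_{i=1}^q),\qquad v=(\varrho_0^{-1/2},0),$$

and let $\ell(x)=\langle\psi_0x,e\rangle-\langle A_0x,f\rangle$. Then

$$\langle A_0x,\psi_0x\rangle\ge\|A_0x\|^2,\quad\|e\|^2\le2,\quad\|f\|\le2,\quad A_0v=A_0^{\mathsf T}v=0,\quad\ell(v)=\langle e,v\rangle=1.$$

By (16), $\ell(A_0^ke)=0$ for $0\le k\le n$.

*Step 2: the cycle.* Let $X=\mathbb R\oplus H_0^J$, with elements $x=(z,x_1,\dots,x_J)$. Put $\ell_0=z$ and $d_0=z-\ell(x_J)$. For $j\ge1$ put $\ell_j=\ell(x_j)$ and $d_j=\ell_j-\ell_{j-1}$. Define

$$M_1x=\frac14\Big(\frac{d_0}8,\ \Big(A_0x_j+\frac{d_j}8e\Big)_{j=1}^J\Big),\qquad M_2x=(z,0,\dots,0),$$

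and $\psi=\operatorname{diag}(1,\psi_0,\dots,\psi_0)$. The map $\psi$ is orthogonal and $s$-strongly monotone. Since $\sum_{j=0}^J\ell_jd_j=\frac12\sum_{j=0}^Jd_j^2$,

$$\begin{aligned}4\langle M_1x,\psi x\rangle&\ge\sum_{j\ge1}\|A_0x_j\|^2+\frac1{16}\sum_{j\ge0}d_j^2-\frac14\sum_{j\ge1}|d_j|\,\|A_0x_j\|\\&\ge\frac12\sum_{j\ge1}\|A_0x_j\|^2+\frac1{32}\sum_{j\ge0}d_j^2\ \ge\ 4\|M_1x\|^2.\end{aligned}$$

Thus $M_1$ is $1$-inverse strongly $\psi$-monotone. So are $M_2$ and $M_3=(M_1+M_2)/2$, and all three are therefore nonexpansive.

Let $x^*=(1,v,\dots,v)$. Then $M_1x^*=0$. Since $n\le2N/(m+1)$,

$$\|x^*\|^2\le2J/\varrho_0\le1048\,\Theta/s^2.\tag{17}$$

For problem (2) we use $M_1(\cdot-x^*)$ and $M_2(\cdot-x^*)$. For problem (1) we use $M_3(\cdot-x^*)$. If $x_J=0$, then

$$\max_{i=1,2}\|M_i(x-x^*)\|\ge\frac1{33},\qquad\|M_3(x-x^*)\|\ge\frac1{66\|x^*\|}.\tag{18}$$

The first bound holds because the leading coordinates are $z/32$ and $z-1$. The second holds because the inner product of $M_3(x-x^*)$ with $(1/33,v,\dots,v)$ equals $-1/66$.

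For $k=(j-1)n+i$ with $1\le j\le J$ and $0\le i<n$, define the increasing subspaces

$$V_k=\mathbb R\oplus H_0^{j-1}\oplus\operatorname{span}\{A_0^le:0\le l<i\}\oplus\{0\}.$$

By Step 1, $\ell_j$ vanishes on $V_k$. Each of the three affine operators therefore maps $V_k$ into $V_{k+1}$. Being block diagonal, $\psi^{\pm1}$ map $V_k$ into $V_{k+n}$. We need these inclusions only up to the index $N+mn\le(J-1)n$, and every point of $V_{N+mn}$ has $x_J=0$.

*Step 3: arbitrary methods.* Put $T=N+m+1$ and $d=20T\dim X$. Let $H=X\otimes\mathbb R^d$, viewed as matrices with $d$ columns. Let $M_i$ and $\psi$ act on each column, and take $x^*\mathbf e_1^{\mathsf T}$ as the solution. Conjugate the instance by a Haar distributed orthogonal map $O$ of $H$, so that a point $x$ has model coordinates $Ox$.

Fix the random bits of the method and regard its output as a last query. Let $W_i$ be the span of the first $i$ queries and answers. Conditionally on this history and on $O|_{W_i}$, the map $O$ is uniform among orthogonal maps with that restriction. This follows by induction: each call reveals the image of one determined vector and then the preimage of another.

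Consequently, if the $i$-th query has a nonzero component orthogonal to $W_{i-1}$, the image of that component has uniform direction in $(OW_{i-1})^\perp$. We may generate these directions by projecting independent standard Gaussian matrices $Z_1,\dots,Z_T$. In model coordinates, the $i$-th query then belongs to $OW_{i-1}+\mathbb RZ_i$.

Let $Y\subset\mathbb R^d$ be spanned by the rows of all the $Z_i$. By rotation invariance, $\mathbb E\|P_Y\mathbf e_1\|^2\le1/20$. With probability at least $9/10$, there is therefore a unit vector $\theta\perp Y$ with $\theta_1\ge1/\sqrt2$.

Right multiplication by $\theta$ is a contraction from $H$ to $X$. It annihilates every $Z_i$ and intertwines the actions of $M_i$ and $\psi^{\pm1}$. Induction over the calls, using Step 2, shows that $(O\hat x)\theta\in V_{N+mn}$. Apply (18) to $(O\hat x)\theta/\theta_1$. The residuals at $\hat x$ are then at least $\theta_1$ times the bounds in (18).

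Finally, rescale the solution by $R/\|x^*\|$ and use (17). $\square$

Without (A3), only the number of transformation calls matters.

**Theorem 3.3.** *Fix $0<\delta<K$ and $L,R>0$, and let $m\ge52$. There are constants $c_1,c_2>0$, depending only on $s$, with the following properties.*

(i) *Under (A1) and (A2), $m$ operator calls and $m$ evaluations of $\psi$, with no inversion, suffice to reach residual $c_1LR/m$ for (1) and $c_1LR/\sqrt m$ for (2).*

(ii) *There are random instances satisfying (A1) and (A2) on which any randomized method with $m$ transformation calls, and arbitrarily many operator calls, has residual at least $c_2LR/m$ for (1) and $c_2LR/\sqrt m$ for (2), with probability at least $9/10$.*

*Proof.* (i) On $H\times H$ define $\Psi(x,y)=(\psi(x),\psi(y))$ and

$$F(x,y)=\big(Ax+L(\varphi(x)-\varphi(y)),\ By+L(\varphi(y)-\varphi(x))\big),$$

$$E=\Psi-P_{C\times C}(\Psi-tF),\qquad\Phi=\Psi+tF.$$

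Since $F$ is $3L$-Lipschitz, $\Phi$ is $\delta/2$-strongly monotone and $2K$-Lipschitz. Write $\Delta$ for the difference of values at two points. Monotonicity of the normal cone gives $\langle\Delta E-t\Delta F,\Delta\Psi-\Delta E\rangle\ge0$. Hence

$$\langle\Delta E,\Delta\Phi\rangle\ge\|\Delta E\|^2+t\langle\Delta F,\Delta\Psi\rangle\ge\|\Delta E\|^2+\frac s6\|\Delta(\psi(x)-\psi(y))\|^2.\tag{19}$$

Thus $E$ is $\Phi$-monotone and $2K$-Lipschitz. Moreover,

$$\|E(x,x)\|^2=t^2\big(r_A(x)^2+r_B(x)^2\big).\tag{20}$$

By (19), (20) and $\Omega\ne\emptyset$, the zeros of $E$ are exactly the points $(x,x)$ with $x\in\Omega$.

Apply Theorem 3.1(i) to $E$ and $\Phi$ on the whole space $H\times H$, starting from $(x_0,x_0)$, with both budgets equal to $\lfloor m/4\rfloor$. Each evaluation of $E$ or $\Phi$ costs two calls of each original kind. Up to factors depending on $s$, the output $(\hat x,\hat y)$ satisfies $\|E(\hat x,\hat y)\|\lesssim KR/m$ and lies at distance $\lesssim R$ from a zero. Then (19) gives $\|\hat x-\hat y\|\lesssim R/\sqrt m$. The Lipschitz continuity of $E$ and (20) prove the claim for (2).

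For (1), use instead $E=\psi-P_C(\psi-tA)$ and $\Phi=\psi+tA$ on $H$. The same computation shows that $E$ is $\Phi$-monotone and $2K$-Lipschitz, and now $r_A=\|E\|/t$.

(ii) We place a hard monotone problem inside $\psi$. Put $\kappa=(K+\delta)/2$ and $\beta=(K-\delta)/(5(K+\delta))$. Let $S_1,S_2$ be monotone $\beta$-Lipschitz maps with a common zero $u^*$, where $\|u^*\|\le R$. Write $S=(S_1,S_2)$. For $x=(u,v,z)$ with $v=(v_1,v_2)$ and $z\in\mathbb R$, define

$$C=\{z\ge\beta\|v\|\},\qquad\psi(x)=\kappa\big(u,\ v-Su,\ z+\beta\|v-Su\|-\beta\|v\|\big),$$

$$Ax=L\big(v_1,(-u,0),2R/\beta\big),\qquad Bx=L\big(v_2,(0,-u),2R/\beta\big).$$

The map $\psi/\kappa-I$ is $5\beta$-Lipschitz and $\psi(C)=C$, so (A1) holds. We have $\langle\Delta A,\Delta\psi\rangle=L\kappa\langle\Delta u,\Delta S_1\rangle\ge0$, and likewise for $B$. The point $(u^*,0,0)$ solves both inequalities, so (A2) holds with $x_0=0$.

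We claim that

$$r_A(x)\ge L\min\{R/4,\ \|S_1u\|/16\}.\tag{21}$$

Let $y=P_C(\psi(x)-tAx)$ and $g=(\psi(x)-y)/t$, and suppose that $r_A(x)=\|g\|\le LR/4$. Subscripts $u,v,z$ denote components. Since $g-Ax\in N_C(y)$, we have $g_u=Lv_1$. As $t\le\kappa/L$, it follows that

$$\|y_{v_1}+\kappa S_1u\|\le2\kappa\|g\|/L.\tag{22}$$

If $y_v\ne0$, the form of the normal cone gives

$$\mu\frac{y_v}{\|y_v\|}=g_v+L(u,0),\qquad\mu=2LR-\beta g_z\in[7LR/4,\,9LR/4].$$

In particular, $\|u-u^*\|\le7R/2$. Take the inner product with $y_v$, and use (22) and the monotonicity of $S_1$:

$$\tfrac12LR\|y_v\|\le L\langle u-u^*,y_{v_1}\rangle\le7R\kappa\|g\|.$$

Thus $\|y_v\|\le14\kappa\|g\|/L$, which also holds if $y_v=0$. With (22), this proves (21). The same argument applies to $B$ and $S_2$.

The set $C$ and the operators $A,B$ do not depend on $S$. A call to $\psi$ or $\psi^{-1}$ can be simulated by one evaluation each of $S_1$ and $S_2$. Take these maps from Theorem 3.2 with identity transformation, Lipschitz constant $\beta$ and $2m$ operator calls, using $S_2=S_1$ for problem (1). The result follows from (21). $\square$

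Finally, we recover strong convergence, the conclusion of [21], by following Browder's regularization path [4].

**Corollary 3.1.** (i) *Under (A1)–(A3), a method for (1) with no transformation calls converges strongly to the unique $\tilde x\in GVI(A,\psi,C)$ such that*

$$\langle x_0-\tilde x,\psi(x)-\psi(\tilde x)\rangle\le0,\quad\forall x\in GVI(A,\psi,C).$$

*Its residual after $N$ operator calls is $O(N^{-\alpha})$.*

(ii) *Under (A1) and (A2), a method for (2) that never inverts $\psi$ converges strongly to a point of $\Omega$. Its residual after $m$ calls of each kind is $O(m^{-1/2})$.*

*Proof.* (i) The set $\psi(GVI(A,\psi,C))$ is the zero set of the maximal monotone operator $A\circ\psi^{-1}+N_C$, so it is closed and convex. Since $\psi^{-1}-x_0$ is strongly monotone and Lipschitz, $\tilde x$ exists and is unique.

Let $A_kx=Ax+2^{-k}L(x-x_0)$, and let $p_k$ be the zero of $A_k+N_C$. By (6), the sequence $(p_k)$ is bounded and

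$$s\|p_k-\tilde x\|^2\le\langle x_0-\tilde x,\varphi(p_k)-\varphi(\tilde x)\rangle.$$

By maximal monotonicity, all weak cluster points of $(\psi(p_k))$ lie in $\psi(GVI(A,\psi,C))$. The upper limit of the right side is therefore nonpositive, and $p_k\to\tilde x$.

Fix an integer $l_1$ with $2^{l_1}\ge4c_0/s$. Obtain $x_k$ by applying Algorithm 3.2 to $A_k$, with Lipschitz constant $2L$, initial point $x_{k-1}$, and any $a,b$ with $a+b=k+l_1$. By (5) and (15),

$$sL2^{-k}\|x_k-p_k\|\le\operatorname{dist}(0,A_kx_k+N_C(x_k))\le\tfrac12sL2^{-k}\|x_{k-1}-p_k\|.$$

Hence $\|x_k-\tilde x\|\le\frac12\|x_{k-1}-\tilde x\|+\frac32\|p_k-\tilde x\|$. It follows that $x_k\to\tilde x$ and $r_A(x_k)=O(2^{-k})$. With $a=0$, the first $k$ stages use $O(2^{k/\alpha})$ operator calls and no transformation call.

(ii) Apply the same construction with $b=0$ to $E$ and $\Phi$ on $H\times H$. The first $k$ stages cost $O(2^k)$ calls. The iterates converge strongly to a zero of $E$, with $\|E\|=O(2^{-k})$. Conclude by (19) and (20). $\square$

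## 4. Conclusions

For Lipschitz data defined on the whole space, the inverse strong monotonicity assumed in [21] can be replaced by $\psi$-monotonicity, and the inversions of $\psi$ can be removed, while keeping strong convergence. We determined the optimal dimension-free order of the residual as a function of both call counts. When $\psi$ preserves normal cones, it is governed by the single quantity $N^\alpha(m+1)^{1-\alpha}$. In general it is governed by $m$ alone.

We have not determined the sharp dependence of the constants on $\delta/K$. The lower bounds use a dimension that grows with the budgets, so the trade-off in fixed dimension remains open, as does the case of non-Lipschitz transformations.
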